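# A Phase Transition in the Existence of Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclic Structural Equation Models (SEMs) are commonly read as descriptions of a dynamical process in equilibrium. We ask when this reading is valid for a process that receives fresh noise at every step. We allow arbitrary cycles, arbitrary confounding and arbitrarily sparse observation, and prove three general results: (a) if a lattice process forgets its initial state quickly enough, every sufficiently sparse subsystem is described exactly by an SEM, however strong the interactions; (b) in thermal equilibrium, coexistence of finitely many phases rules out every SEM; (c) so do non-Gaussian critical fluctuations, even when each observed variable is almost independent of all the others. Consequently, the planar Ising model has SEMs at large scales if and only if its temperature and field lie off the phase transition line, critical endpoint included. In higher dimensions the same holds, except that the critical point is settled only for local SEMs.

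## 1 INTRODUCTION

A magnet in contact with a heat bath never comes to rest. Its spins keep flipping, and only their joint distribution settles down. If we hold some spins fixed, the others settle into a new distribution. The equilibrium thus has well-defined causal content, and one would like to summarise it by structural equations that do not mention time.

Rubenstein et al. [25] made this wish precise: the time-free SEM should be an *exact transformation* of the time series model. They proved that such an SEM exists for contracting linear dynamics whose noise is drawn once and then held constant. Related results cover differential equations whose trajectories converge [5, 19]. Statistical physics, the motivating example of [25], lies outside these results, because thermal noise is renewed constantly.

Renewed noise is known to cause difficulties. Already for a bivariate autoregressive process, a time-free model may need a confounder that is absent from the dynamics [15]. Several authors therefore use the stationary process itself as the causal model [16, 17, 23, 29]. The SEMs of [25], however, may be both cyclic and confounded. Moreover, a modeller is free to describe only a thin subsystem, whose variables might be better behaved than the whole. Do these freedoms always suffice?

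We show that the answer depends on the phase of the system.

- **(a) Rapid forgetting.** Sufficiently sparse subsystems admit exact SEMs. The spacing does not depend on the size of the system, and the dynamics need be neither reversible nor weakly coupled.
- **(b) Coexisting phases.** A bounded number of variables, arbitrarily far apart, violate an inequality obeyed by all SEMs.
- **(c) Criticality.** An SEM forbids complex zeros of the limiting moment generating function of a macroscopic average. Non-Gaussian fluctuations produce such zeros.

Section 2 sets up the problem, and Section 3 gives the resulting phase diagram for the Ising model. Section 4 treats (b) and (c), and Section 5 treats (a). We end with a discussion in Section 6. The longer proofs are in the Appendix.

### 1.1 A FIRST EXAMPLE: TWO SPINS

Consider two symmetric $\pm1$ spins with correlation $\varrho$. In thermal equilibrium, holding one spin fixed has the same effect as conditioning on it. Suppose that an SEM reproduces this behaviour, and substitute $(+,+)$ into its two equations. Each equation is then satisfied with probability $(1+\varrho)/2$. Both are satisfied with probability $(1+\varrho)/4$. Hence
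$$\frac{1+\varrho}{2}+\frac{1+\varrho}{2}-\frac{1+\varrho}{4}\le 1,\qquad\text{that is,}\quad \varrho\le\frac13 .$$

Neighbouring spins of the planar Ising model violate this bound even above the critical temperature, since $\varrho\ge\tanh\beta$ and $\tanh\beta_c=\sqrt2-1$. This particular failure disappears when the spins are moved apart. Our subject is which failures persist at every spacing.

## 2 SEMS AND NOISY DYNAMICAL PROCESSES

All endogenous variables have finite ranges with at least two values.

**Definition 1 (SEM, after [25]).** An SEM over $(Y_u:u\in U)$ consists of equations $Y_u=f_u(Y,E)$ and a distribution for the exogenous variable $E$. Under every perfect intervention, the intervened equations must almost surely have a unique solution.

No graph is prescribed, and all equations may share the same $E$.

A *noisy process* on a finite set $W$ is given by
$$X_t^v=g_v(X_{t-1},E_t^v),\qquad v\in W,\ t\in\mathbb Z,$$
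where the $E^v_t$ are independent and their laws do not depend on $t$. We assume that noise can override the inputs: for some $\delta>0$,
$$\mathbb P\big(g_v(\,\cdot\,,E^v_t)\equiv b\big)\ge\delta\quad\text{for every $v$ and every value $b$.}\tag{1}$$

Fix a subsystem $U\subseteq W$. An intervention *clamps* some variables in $U$ at constant values for all times. By (1), there are arbitrarily early times at which all the $g_v$ are constant. The process therefore has a unique solution under each intervention, and this solution is stationary.

We observe the snapshot $\tau(X)=(X^u_{t_u}:u\in U)$, for fixed times $t_u\in\{0,-1\}$. (Two times are allowed so as to cover alternating updates.) For $S\subseteq U$, let $Q(S,x)$ be the probability that $\tau(X)=x$ when $U\setminus S$ is clamped at $x_{U\setminus S}$.

**Definition 2 (Admitting an SEM).** The subsystem $U$ *admits an SEM* if some SEM over $(Y_u:u\in U)$ satisfies
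$$\mathbb P\big(Y=x\mid \operatorname{do}(Y_{U\setminus S}=x_{U\setminus S})\big)=Q(S,x)\quad\text{for all $S$ and $x$.}$$

This says precisely that the SEM is an exact $\tau$-transformation of the process. The definition in [25] permits any surjective order-preserving map $\omega$ between interventions, but here there is no choice. Unclamped variables are non-constant by (1), so $\omega(i)\le i$, and a surjection of a finite poset onto itself with this property is the identity.

We say that the system is in *thermal equilibrium* with a strictly positive distribution $\mu$ if, for every $U$,
$$Q(S,x)=\mu(x_S\mid x_{U\setminus S}).\tag{2}$$
Gibbs samplers have this property, which underlies the causal reading of chain graphs [16].

**Example 3 (Ising model).** Let $W=(\mathbb Z/N\mathbb Z)^d$ with $N\ge4$ even, and let $\beta\ge0$ and $h\in\mathbb R$. Put
$$X^v_t=\operatorname{sign}\Big(\beta\sum_{w\sim v}X^w_{t-1}+h+E^v_t\Big),\qquad \mathbb P(E^v_t\le y)=\frac{1+\tanh y}2,$$
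where the sum is over nearest neighbours. The variables $X^v_t$ for which $t$ and $v$ have the same parity form a Gibbs sampler that refreshes the two sublattices in turn. So do the remaining variables. Reading even sites at time $0$ and odd sites at time $-1$ gives (2) with
$$\mu(\sigma)\propto\exp\Big(\beta\sum_{\{v,w\}:\,v\sim w}\sigma_v\sigma_w+h\sum_v\sigma_v\Big).$$

## 3 THE CAUSAL PHASE DIAGRAM

Write $|u-v|$ for the $\ell^\infty$ distance on the torus. A set is *$L$-separated* if its points are at distance at least $L$ from one another. The Ising model *has SEMs at large scales* if there is an $L$ such that, for every $N$, every $L$-separated subsystem admits an SEM.

An SEM is *local with range $\lambda$* if $E$ determines a partition of $U$ such that each equation involves only variables in its own part, and any $u,v$ share a part with probability at most $e^{-|u-v|/\lambda}$.

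**Theorem 4 (Causal phase diagram).** *Let $d\ge2$, and let $\beta_c$ be the critical inverse temperature of the Ising model on $\mathbb Z^d$.*

- *(a) If $h\ne0$ or $\beta<\beta_c$, the model has SEMs at large scales. They can be chosen local, with range independent of $N$ and $U$.*
- *(b) If $h=0$ and $\beta>\beta_c$, it does not have SEMs at large scales. There is a $k=k(d,\beta)$ such that, for every $L$ and all large $N$, some $L$-separated set of $k$ sites admits no SEM.*
- *(c) If $h=0$, $\beta=\beta_c$ and $d=2$, it does not have SEMs at large scales. With probability tending to one, $\lfloor N^{1/4}\rfloor$ independent uniform sites are $N^{2/3}$-separated and admit no SEM.*
- *(d) If $h=0$, $\beta=\beta_c$ and $d\ge3$, it does not have SEMs at large scales that are local with a common range.*

*In particular, the planar model has SEMs at large scales if and only if $(\beta,h)\notin[\beta_c,\infty)\times\{0\}$.*

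In (b) and (c), the process is a finite ergodic Markov chain under every intervention. The failure is therefore not caused by dependence on initial conditions, as in [3]. Nor is it caused by ambiguous manipulations, as in the cholesterol example of [25].

## 4 WHAT PREVENTS AN EXACT TRANSFORMATION?

### 4.1 EVENTS IMPLIED BY AN SEM

Both obstructions start from the following elementary lemma. It combines the composition and reversibility properties of uniquely solvable models [14]. For acyclic models, the resulting inclusion–exclusion inequalities appear in [30].

**Lemma 5.** *Suppose that (2) holds and that $U$ admits an SEM. For every $T\subseteq U$ and every configuration $x$ on $T$, there are jointly distributed $\{0,1\}$-valued variables $(I_u:u\in T)$ with*
$$\mathbb E\prod_{u\in S}I_u=\frac{\mu(x_T)}{\mu(x_{T\setminus S})}\qquad\text{for all }S\subseteq T.$$

*Proof.* Let $y(E)$ be the solution under $\operatorname{do}(Y_T=x)$, and let $I_u$ indicate that $f_u(y(E),E)=x_u$. Let $y'(E)$ be the solution under $\operatorname{do}(Y_{T\setminus S}=x_{T\setminus S})$.

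If $I_u=1$ for all $u\in S$, then $y$ solves the equations defining $y'$, so $y'_S=x_S$. Conversely, if $y'_S=x_S$, then $y'$ solves the equations defining $y$. Hence $y=y'$ and $I_u=1$ on $S$. By (2), the event $y'_S=x_S$ has the stated probability. ∎

### 4.2 COEXISTING PHASES

When several phases coexist, distant variables are nearly independent given the phase. Their observational distribution is easily explained by one hidden common cause. Clamping, however, changes the odds between the phases, and no SEM can reproduce this effect.

**Theorem 6 (Coexistence excludes SEMs).** *Let $\nu_1,\dots,\nu_r$, with $r\ge2$, be distinct strictly positive distributions on a finite set. Let $w_1,\dots,w_r>0$ sum to one. There are $k$ and $\epsilon>0$ with the following property. If (2) holds, $|T|=k$, and the marginal of $\mu$ on $T$ is within total variation distance $\epsilon$ of $\sum_iw_i\nu_i^{\otimes k}$, then no $U\supseteq T$ admits an SEM.*

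### 4.3 CRITICAL FLUCTUATIONS

At a continuous transition, any fixed number of distant variables are nearly independent, so Theorem 6 does not apply. The next obstruction involves a growing number of variables.

Consider systems in thermal equilibrium with distributions $\mu_N$ on $\mathcal X^{W_N}$. Fix a strictly positive distribution $\nu$ on the finite set $\mathcal X$, and a function $f$ with $\nu$-mean zero. For independent draws $\sigma,\sigma'$ from $\mu_N$, define the macro-variable and the overlap by
$$\theta_N=\frac1{|W_N|}\sum_vf(\sigma_v),\qquad q_N=\frac1{|W_N|}\sum_v\frac{\mathbf 1[\sigma_v=\sigma'_v]}{\nu(\sigma_v)}-1.$$
We measure the influence of a subsystem on any one of its members by
$$\kappa(U)=\max_{u\in U}\max_x\left|\log\frac{\mu_N(x_u\mid x_{U\setminus\{u\}})}{\nu(x_u)}\right|.$$

**Theorem 7 (Non-Gaussian fluctuations exclude SEMs).** *Let $0<s_N\to0$, and let $U_N$ consist of $\lfloor s_N^{-2}\rfloor$ independent uniform sites of $W_N$. Assume that*

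- *(i) $\mathbb E\cosh(q_N/s_N^2)\le2$;*
- *(ii) the sampled sites are distinct with probability tending to one, and $\kappa(U_N)^2/s_N\to0$ in probability;*
- *(iii) $\theta_N/s_N$ converges in distribution to a law that is neither Gaussian nor a point mass.*

*Then, with probability tending to one, no $U\supseteq U_N$ admits an SEM.*

The theorem assumes no lattice, Markov property or correlation inequality. The idea is that marginal probabilities occur in the *denominator* in Lemma 5. Averaging over a random $S$ turns the left side into a Laplace transform. It turns the right side into the reciprocal of a small perturbation of the moment generating function of $\theta_N/s_N$. A Laplace transform has no poles in its strip of convergence, so this generating function has no zeros. Under (i), only Gaussian laws have that property.

### 4.4 LONG-RANGE DEPENDENCE IS NOT ENOUGH

One might suspect that any strong collective dependence is incompatible with an SEM. The following threshold model, of the kind studied in [12], shows otherwise.

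**Example 8.** Let $(r_0,\dots,r_n)$ be a uniformly random permutation of $\{0,\dots,n\}$, and put
$$Y_i=\mathbf 1\Big[\sum_{j\ne i}Y_j\ge r_i\Big],\qquad i=1,\dots,n.$$
Clamp a set $J$ at values that contain $a$ ones, and order the free thresholds as $r_{(1)}<r_{(2)}<\cdots$. A solution with $k$ free ones must place them at the $k$ lowest thresholds. It exists exactly when $r_{(k)}-k<a\le r_{(k+1)}-(k+1)$, omitting undefined terms. Since $r_{(j)}-j$ is nondecreasing, exactly one $k$ qualifies. The equations thus define an SEM.

Realise the $r_i$ as the ranks of independent uniform variables $V_0,\dots,V_n$. Let $\Theta$ be the $(a+1)$-th smallest of the $V_j$ with $j\in J\cup\{0\}$. Then $Y_i=\mathbf 1[V_i<\Theta]$ solves the free equations, and $\Theta\sim\mathrm{Beta}(a+1,|J|-a+1)$. Hence (2) holds, with $\mu$ the law of $n$ tosses of a coin whose bias is uniform on $[0,1]$.

This SEM has a continuum of phases and non-Gaussian fluctuations of order one. So Theorem 6 does not extend to arbitrary mixtures, and non-Gaussianity alone does not exclude an SEM.

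## 5 EXACT TRANSFORMATIONS AT ARBITRARY COUPLING STRENGTH

Given the noise, $X_t^v$ is a function of $X_{t'}$ for each $t'<t$. Say that $(v,t)$ *forgets* time $t'$ if this function is constant.

**Theorem 9 (Sparse subsystems of forgetful processes).** *Consider a noisy process on $(\mathbb Z/N\mathbb Z)^d$ that satisfies (1), in which $g_v$ depends only on sites within distance one of $v$. Suppose that, in the absence of interventions,*
$$\mathbb P\big((v,t)\text{ does not forget time }0\big)\le A\,t^{-d-1}\qquad\text{for all $v$ and $t\ge1$.}\tag{3}$$
*Then there is an $L=L(d,\delta,A)$ such that every $L$-separated subsystem admits an SEM. The SEM is local with range $5L$, and its equations are acyclic for each value of the exogenous variable.*

Like the contraction assumption in [25], condition (3) concerns only the unperturbed dynamics, while the conclusion covers all interventions. Theorem 9 does not follow by marginalising an SEM for the whole equilibrium, since by Section 1.1 there may be none.

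The proof expands $Q$ around a product distribution, with one signed correction for each cluster of slowly forgetting regions. Each correction, suitably rescaled, is realised by a small confounded SEM. These SEMs are then placed on a random family of disjoint clusters, whose law is chosen so that no error remains.

The expansion is close to the one Ott [21] uses to prove analyticity of the pressure. The law of the clusters is Shearer's measure [26, 27]. The overall passage from a signed expansion to an exact mixture has an analogue in the separability of high-temperature quantum states [2].

## 6 DISCUSSION AND FUTURE WORK

Rubenstein et al. [25] asked when a subsystem can be modelled on its own, when macro-level descriptions are causal, and how cyclic SEMs arise. With renewed noise, these questions are linked. Passing to a sparse subsystem can create an SEM where none existed. Whether it does so depends on the fluctuations of macroscopic averages, even though these averages are not variables of the SEM.

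The Ising transition is also the threshold for a purely observational representation, as a finitary function of independent noise [31]. The critical planar model has such a representation. Theorem 4(c) shows that matching interventions by an SEM puts the critical point on the other side of the boundary.

Several questions remain. At the critical point in $d\ge3$ we exclude only local SEMs; excluding all SEMs by our method would require estimates that we have not proved. Our obstructions use joint interventions on many variables, and it would be useful to know which smaller intervention sets avoid them. Finally, the SEMs of Theorem 9 match all interventional distributions, but we make no claim that they match the counterfactuals of the process.

# Appendix

## A PROOFS FOR SECTION 4: OBSTRUCTIONS

### A.1 COEXISTING PHASES

*Proof of Theorem 6.* First suppose that the marginal on $T$ equals the mixture. Constants below do not depend on $k$. Put $\delta_0=\min_{i,a}\nu_i(a)$. For a word $x$ of length $k$, let $\pi_i\propto w_i\prod_u\nu_i(x_u)$ be the posterior over phases.

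If the symbol frequencies of $x$ tend to $\nu_1$ as $k\to\infty$, then $\pi_1\to1$. If they tend to $\nu_2$, then $\pi_1\to0$. Pass from the first count vector to the second by changing one symbol at a time, keeping each count between its initial and final values. Each step changes the odds $\pi_1/(1-\pi_1)$ by a factor of at most $\delta_0^{-2}$. So for some $c>0$ and all large $k$, there is a word in which every symbol occurs at least $ck$ times, and for which $\pi_1\ge c$ and $\pi_l\ge c$ for some $l\ne1$.

Apply Lemma 5 to this word. Let $\bar I_a$ be the average of the $I_u$ over positions carrying the symbol $a$, and put
$$H_{ab}=\sum_i\frac{\pi_i}{\nu_i(a)\nu_i(b)}\in[1,\delta_0^{-2}].$$
For distinct positions $u,v$ carrying $a,b$, the lemma gives $\mathbb E I_uI_v=1/H_{ab}$. Hence $\mathbb E\bar I_a\bar I_b=1/H_{ab}$ for $a\ne b$, and $\mathbb E\bar I_a^2=1/H_{aa}+O(1/k)$. The Cauchy–Schwarz inequality $(\mathbb E\bar I_a\bar I_b)^2\le\mathbb E\bar I_a^2\,\mathbb E\bar I_b^2$ now implies
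$$H_{aa}H_{bb}-H_{ab}^2\le O(1/k).$$

On the other hand, Lagrange's identity gives
$$H_{aa}H_{bb}-H_{ab}^2\ge\pi_1\pi_l\left(\frac1{\nu_1(a)\nu_l(b)}-\frac1{\nu_1(b)\nu_l(a)}\right)^2.$$
Since $\nu_1$ and $\nu_l$ are not proportional, this is bounded away from zero for some $a\ne b$. So for a fixed large $k$, the Cauchy–Schwarz inequality is strictly violated. The moments prescribed by Lemma 5 are continuous in the marginal on $T$, so the violation persists in a neighbourhood of the mixture. ∎

### A.2 CRITICAL FLUCTUATIONS

*Proof of Theorem 7.* We drop the index $N$ and rescale so that $|f|\le1$.

**Step 1: the limiting generating function has a zero.** Let $\xi=(u,x)$ consist of a uniform site $u$ and an independent mark $x\sim\nu$. Put
$$\eta(\xi,\sigma)=\frac{\mathbf 1[\sigma_u=x]}{\nu(x)}-1.$$
For a function $r$ on $\mathcal X$, define
$$\theta^r(\sigma)=\mathbb E_\xi[r(x)\eta(\xi,\sigma)],\qquad q^r(\sigma,\sigma')=\mathbb E_\xi[r(x)\eta(\xi,\sigma)\eta(\xi,\sigma')].$$
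These are linear in $r$, and $\theta^f=\theta$, $\theta^1=0$ and $q^1=q$.

For independent $\xi_1,\dots,\xi_k$, let $c_k=\mathbb E_\sigma\prod_j\eta(\xi_j,\sigma)$. Then
$$\mathbb E(\theta^r)^k=\mathbb E\Big[c_k\prod_jr(x_j)\Big],\qquad\mathbb E(q^r)^k=\mathbb E\Big[c_k^2\prod_jr(x_j)\Big].$$
For even $k$ and real $|r|\le1$, these identities and (i) give
$$\mathbb E(q^r)^k\le\mathbb Eq^k,\qquad \mathbb E(\theta^r)^k\le(\mathbb Eq^k)^{1/2}\le(2\,k!)^{1/2}s^k.$$
Summing the series for $\cosh$, we obtain
$$\mathbb Ee^{|q^r|/s^2}\le4,\qquad\mathbb Ee^{t|\theta^r|/s}\le Ce^{Ct^2}\quad(t\ge0).\tag{4}$$

Thus $\mathbb Ee^{z\theta/s}$ converges, for every $z\in\mathbb C$, to the moment generating function $\Psi(z)$ of the limit law. This function is entire and of order at most two. If it had no zeros, Hadamard's factorisation theorem would make it the exponential of a polynomial of degree at most two, contrary to (iii).

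Fix $R$ such that $\Psi$ has a zero in $|z|<R$ and none on $|z|=R$. Choose $\gamma>0$ such that $|\Psi|\ge2\gamma$ on this circle and on $[-R,R]$.

**Step 2: a random sample approximates $\Psi$.** Fix $\varepsilon\in(0,1/8]$, and let $n=\lfloor\varepsilon/s^2\rfloor$. Give the first $n$ sampled sites independent marks with law $\nu$, obtaining $\xi_j=(u_j,x_j)$. Constants in $O(\cdot)$ may depend on $\varepsilon$, but those denoted $C_R$ do not.

For $|z|\le R+2$ and large $N$, define
$$y(x,z)=\frac{s\,(R-zf(x))}{\varepsilon\,\nu(x)},\qquad a(x,z)=\frac1{1+\nu(x)(e^{y(x,z)}-1)}.$$
Then $a(x,z)=1-sR/\varepsilon+szf(x)/\varepsilon+O(s^2)$. Consider the random analytic function
$$\Phi(z)=\mathbb E_\sigma\prod_{j=1}^n\big(1+a(x_j,z)\,\eta(\xi_j,\sigma)\big).$$
Writing $a=a(\cdot,z)$, independence of the $\xi_j$ gives
$$\mathbb E\Phi(z)=\mathbb E(1+\theta^a)^n,\qquad\mathbb E|\Phi(z)|^2=\mathbb E\big(1+\theta^a(\sigma)+\overline{\theta^a(\sigma')}+q^{|a|^2}\big)^n.$$
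By linearity, with $\mathbf 1_b$ the indicator of the symbol $b$,
$$n\theta^a=\frac{z\theta}s+O(s)\sum_b\frac{|\theta^{\mathbf 1_b}|}s,\qquad nq^{|a|^2}=\frac{\varepsilon q}{s^2}+O(s)\sum_b\frac{|q^{\mathbf 1_b}|}{s^2}.$$

By (4), the main terms are tight and the errors tend to zero in probability. The bound $|1+w|^n\le e^{n|w|}$, together with (4) and Hölder's inequality, shows that both $n$-th powers are bounded in $L^2$, uniformly for $|z|\le R+2$. We may therefore replace them by the exponentials of the main terms. This yields
$$\mathbb E|\Phi(z)-\Psi(z)|^2=\mathbb E\Big[e^{(z\theta(\sigma)+\bar z\theta(\sigma'))/s}\big(e^{\varepsilon q/s^2}-1\big)\Big]+o(1)\le C_R\,\varepsilon+o(1).$$
The last inequality uses $|e^{\varepsilon w}-1|\le\varepsilon|w|e^{|w|/8}$ and (4).

Integrate over $|z|=R+2$, using bounded convergence. Cauchy's formula and Markov's inequality then give
$$\limsup_N\ \mathbb P\Big(\sup_{|z|\le R+1}|\Phi(z)-\Psi(z)|>\gamma\Big)\le C_R\,\varepsilon/\gamma^2.\tag{5}$$

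**Step 3: an SEM forbids zeros.** Suppose that, along some sequence $N\to\infty$, there are marked samples such that:

- the sites are distinct and $\kappa(U_N)^2/s\to0$;
- $|\Phi-\Psi|\le\gamma$ on $|z|\le R+1$;
- some superset of $U_N$ admits an SEM.

We derive a contradiction. Identify $T=\{u_1,\dots,u_n\}$ with $\{1,\dots,n\}$, and write $\nu_j,y_j,a_j$ for the values at $x_j$. For $T'\subseteq T$, put
$$Z(T')=\frac{\mu(x_{T'})}{\prod_{j\in T'}\nu_j}=\mathbb E_\sigma\prod_{j\in T'}\big(1+\eta(\xi_j,\sigma)\big).$$

For real $z\in[-R,R]$, we have $y_j\ge0$, so $p_j=1-a_j$ is a probability of order $O(s)$. Let $S$ contain each $j$ independently with probability $p_j$. Then
$$\mathbb E_SZ(T\setminus S)=\Phi(z).$$

Changing the membership of one index changes $F=\log Z(T\setminus S)$ by at most $\kappa=\kappa(U_N)$. Indeed, a conditional probability given fewer variables is an average of conditional probabilities given all the others. The $j$-th increment of the Doob martingale of $F$ is thus bounded by $\kappa\le1$ and has conditional variance at most $p_j\kappa^2$. Using $e^w\le1+w+w^2$ for $|w|\le1$, we get $\mathbb Ee^{\pm(F-\mathbb EF)}\le\exp(\kappa^2\sum_jp_j)$. Since $\sum_jp_j=O(1/s)$,
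$$1\le\Phi(z)\,\mathbb E_S\frac1{Z(T\setminus S)}\le e^{O(\kappa^2/s)}=1+o(1).\tag{6}$$

Now take the variables $I_j$ of Lemma 5. They satisfy $Z(T)/Z(T\setminus S)=\mathbb E\prod_{j\in S}(I_j/\nu_j)$. The definition of $a$ gives $a_j+p_jI_j/\nu_j=a_je^{y_jI_j}$, so
$$\mathbb E_S\frac1{Z(T\setminus S)}=\frac{\prod_ja_j}{Z(T)}\ \mathbb E\exp\Big(\sum_jy_jI_j\Big).$$
Taylor expansion gives $-\sum_j\log a_j=\sum_j\nu_jy_j+P(z)+O(s)$, where
$$P(z)=\tfrac12\sum_j\nu_j(1-\nu_j)y_j^2$$
is a polynomial of degree at most two with bounded coefficients. Define
$$\mathcal L(z)=\frac1{Z(T)}\,\mathbb E\exp\Big(\sum_jy(x_j,z)(I_j-\nu_j)\Big).$$
Then (6) becomes
$$\mathcal L(z)\,\Phi(z)=e^{P(z)+o(1)}\qquad\text{uniformly on }[-R,R].\tag{7}$$

The function $\mathcal L$ is entire. Since $y$ is affine in $z$ with real coefficients, $|\mathcal L(z)|\le\mathcal L(\operatorname{Re}z)$. As $\Phi\ge\gamma$ on $[-R,R]$, equation (7) bounds $\mathcal L$ on the disc $|z|\le R$, uniformly in $N$.

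By Montel's theorem, we may pass to a subsequence along which $\mathcal L$, $\Phi$ and $P$ converge to analytic limits, with $\Phi$ converging on $|z|<R+1$. By (7) and the identity theorem,
$$\mathcal L_\infty\Phi_\infty=e^{P_\infty}\qquad\text{on }|z|<R.$$
So $\Phi_\infty$ has no zero there. But $|\Phi_\infty-\Psi|\le\gamma<|\Psi|$ on $|z|=R$, so it has one by Rouché's theorem. This is the contradiction.

By (ii) and (5), the probability that some superset of $U_N$ admits an SEM therefore has upper limit at most $C_R\varepsilon/\gamma^2$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## B PROOFS FOR SECTION 5: CONSTRUCTING THE SEM

### B.1 FROM A SIGNED EXPANSION TO AN SEM

Fix distributions $\nu_u$, $u\in U$, all of whose probabilities are at least $\delta$. Write $\nu(x_S)=\prod_{u\in S}\nu_u(x_u)$ and $\iota_u=\mathbf 1[u\in S]$. An SEM *realises* a function $F(S,x)$ if its interventional probabilities, as in Definition 2, are $\nu(x_S)F(S,x)$.

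Mixing SEMs by an exogenous random choice realises convex combinations. Placing independent SEMs on disjoint sets realises products. Independent variables with laws $\nu_u$ realise the constant $1$.

Call
$$M(S,x)=\prod_{u\in C}\varphi_u(\iota_u,x_u)$$
*elementary on $C$* if all $|\varphi_u|\le1$ and some $o\in C$ satisfies $\varphi_o(0,\cdot)=0$ and $\sum_b\nu_o(b)\varphi_o(1,b)=0$. If $M$ is elementary, so is $-M$.

**Lemma 10.** *If $M$ is elementary on $C$, then an acyclic SEM on $C$ realises $1+(\delta/3)^{|C|}M$.*

*Proof.* For each $u\ne o$, fix a value $b_u$ and put $\chi_u(b)=\mathbf 1[b=b_u]-\nu_u(b_u)$. This function has $\nu_u$-mean zero, and $\delta\le|\chi_u|\le1$. Take independent uniform signs $\epsilon_u$, and define
$$\psi_u(b)=\frac\delta3\left(\varphi_u(0,b)+\epsilon_u\frac{\varphi_u(1,b)-\varphi_u(0,b)}{\chi_u(b)}\right)\in[-1,1].$$
Using independent private noise, draw each $Y_u$ with $u\neq o$ from $\nu_u(1+\epsilon_u\chi_u)$. Then draw $Y_o$ from
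$$\nu_o(\cdot)\Big(1+\frac\delta3\varphi_o(1,\cdot)\prod_{u\ne o}\psi_u(Y_u)\Big).$$

Given the signs, the truncated factorisation [22] applies. The SEM therefore realises
$$\mathbb E_\epsilon\Big[\Big(1+\frac\delta3\varphi_o(\iota_o,x_o)\prod_{u\ne o}\psi_u(x_u)\Big)\prod_{u\ne o}\big(1+\iota_u\epsilon_u\chi_u(x_u)\big)\Big].$$
The claim follows from $\mathbb E[1+\iota_u\epsilon_u\chi_u]=1$ and $\mathbb E[(1+\iota_u\epsilon_u\chi_u)\psi_u]=\frac\delta3\varphi_u(\iota_u,\cdot)$. ∎

Let $V\supseteq U$ be finite. Below, $\Gamma$ ranges over families of pairwise disjoint nonempty subsets of $V$, including the empty family.

**Lemma 11.** *Let $F=\sum_\Gamma\prod_{C\in\Gamma}w_C$. Suppose that each $w_C$ is a linear combination of elementary functions on $C\cap U$, whose coefficients have absolute sum at most $n_C$, and that*
$$\sum_{C\ni z}(6/\delta)^{|C|}n_C\le1\qquad\text{for every }z\in V.\tag{8}$$
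*Then an SEM realises $F$. Its exogenous variable selects a family $\Gamma$, with $\mathbb P(C\in\Gamma)=\alpha_C:=(3/\delta)^{|C|}n_C$. Given the exogenous variable, the equations are acyclic and link only variables in the same member of $\Gamma$.*

*Proof.* Discard the sets with $\alpha_C=0$. By Lemma 10, each $1+w_C/\alpha_C$ is realised by a mixture of acyclic SEMs on $C\cap U$.

For $B\subseteq V$, let $\Xi(B)=\sum_\Gamma\prod_{C\in\Gamma}(-\alpha_C)$, where the sum is over families of subsets of $B$. We use the standard induction [13, 26] to show that $\Xi(B)\ge\Xi(B\setminus\{z\})/2>0$ for $z\in B$. The inductive hypothesis gives $\Xi(B\setminus C)\le2^{|C|-1}\Xi(B\setminus\{z\})$ whenever $z\in C\subseteq B$. Hence, by (8),
$$\Xi(B)=\Xi(B\setminus\{z\})-\sum_{C:\,z\in C\subseteq B}\alpha_C\,\Xi(B\setminus C)\ge\tfrac12\,\Xi(B\setminus\{z\}).$$

Put $\mathbb P(\Gamma)=\Xi(V\setminus\bigcup\Gamma)\prod_{C\in\Gamma}\alpha_C\ge0$. Expanding $\Xi$ shows that, for any numbers $t_C$,
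$$\sum_\Gamma\mathbb P(\Gamma)\prod_{C\in\Gamma}(1+t_C)=\sum_\Gamma\prod_{C\in\Gamma}\big(\alpha_C(1+t_C)-\alpha_C\big)=\sum_\Gamma\prod_{C\in\Gamma}\alpha_Ct_C.$$
Taking $t=0$ shows that $\mathbb P$ is a probability distribution. The linear terms give $\mathbb P(C\in\Gamma)=\alpha_C$.

Draw $\Gamma$. Independently realise $1+w_C/\alpha_C$ on each $C\in\Gamma$, and $1$ on the remaining variables. The identity with $t_C=w_C/\alpha_C$ shows that this SEM realises $F$. ∎

### B.2 FORGETTING SURVIVES ONE CLAMP

**Lemma 12.** *Under the assumptions of Theorem 9, there is a function $\rho_1(K)=o(K^{-d})$, depending only on $d,\delta,A$, with the following property. If at most one site is clamped, then $(v,K)$ fails to forget time $0$ with probability at most $\rho_1(K)$.*

*Proof.* The map $X_{t-k}\mapsto X_t^w$ uses only the equations of sites at distance less than $k$ from $w$. So (3) applies unless the clamped site $u$ satisfies $|u-v|<K$.

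In that case, let $\ell=\lfloor K/\log^2K\rfloor$. Fix $r$ with $\sum_{w\in\mathbb Z^d,\,|w|>r}A|w|^{-d-1}\le1/4$. Let $G_t$ be the event that both of the following hold:

- $g_w(\cdot,E^w_t)$ is constant whenever $|w-u|\le r$;
- $(w,t)$ forgets time $t-\min(|w-u|,\ell)$ whenever $r<|w-u|\le2K$.

The second condition is unaffected by the clamp. For large $K$, it fails with probability at most $1/4+(4K+1)^dA\ell^{-d-1}\le1/2$. The two conditions involve disjoint noise variables, so $\mathbb P(G_t)\ge c:=\delta^{(2r+1)^d}/2$.

If $G_t$ occurs for some $\ell\le t\le K$, then the configuration at time $t$ within distance $2K$ of $u$ does not depend on $X_0$. Hence neither does $X_K^v$. The events $G_\ell,G_{2\ell},\dots$ are independent, so the failure probability is at most $(1-c)^{\lfloor\log^2K\rfloor}$. ∎

### B.3 THE EXPANSION

*Proof of Theorem 9.* Let $U$ be $L$-separated, with $L$ large, and put $K=\lfloor L/3\rfloor$. Write $Y_u=X^u_{t_u}$. By (1), each variable has at most $1/\delta$ values.

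**Cells and blocks.** Extend $U$ to a maximal $L$-separated set $V$. Assign each site to a nearest point of $V$. This partitions the torus into *cells* of radius less than $L$. Let $\mathcal N(z)=\{z'\in V:|z-z'|\le3L\}$. These sets define a graph on $V$, and $|\mathcal N(z)|\le\Delta:=7^d$.

For $z\in V$ and $k\ge0$, call the *block* $(z,k)$ *good* if the following holds under every intervention on $U$: for each $w$ in the cell of $z$, both $(w,-kK)$ and $(w,-kK-1)$ forget time $-(k+1)K$. Otherwise call it *bad*. This depends only on the noise in the cells of $\mathcal N(z)$ during $(-(k+1)K,-kK]$.

A ball of radius $K$ contains at most one point of $U$. By Lemma 12, a block is therefore bad with probability at most
$$\vartheta=(2L+1)^d(1+1/\delta)\big(\rho_1(K)+\rho_1(K-1)\big),$$
which tends to zero as $L\to\infty$.

For $u\in U$, let $\zeta_u$ be the value at $(u,t_u)$ obtained by running the unintervened equations from a fixed configuration at time $-K$. It depends only on the noise in the cell of $u$. Let $\nu_u$ be its law, so that $\nu_u\ge\delta$ by (1). If $(u,0)$ is good, then $Y_u=\zeta_u$ under every intervention that leaves $u$ free.

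**Exploration.** If $(u,0)$ is good, put $D_u=\emptyset$. Otherwise visit $(u,0)$. Whenever a visited block $(z,k)$ is bad, also visit its *successors* $(z',k+1)$, for $z'\in\mathcal N(z)$. By (1), there is almost surely a level $k$ at which all blocks are good, so the exploration stops. Let $D_u$ be the union of the sets $\mathcal N(z)$ over all visited blocks. It is connected and contains $u$.

For $D\ne\emptyset$, the event $\{D_u=D\}$ is determined by the noise in the cells of $D$, since these are the cells inspected. On this event, $Y_u$ is a function of that noise and of the intervention on $D\cap U$. To compute it, start from the good visited blocks and work forwards in time.

**Expansion.** Put $e_u(b)=\mathbf 1[x_u=b]/\nu_u(b)$ if $u\in S$, and $e_u(b)=1$ otherwise. Then
$$\frac{Q(S,x)}{\nu(x_S)}=\mathbb E\prod_{u\in U}\Big(e_u(\zeta_u)+\mathbf 1[D_u\ne\emptyset]\big(e_u(Y_u)-e_u(\zeta_u)\big)\Big).$$
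Expand the product, sum over the values of the selected sets $D_u$, and group these sets into connected components under intersection. Different components depend on disjoint noise. Each variable outside all components contributes $\mathbb Ee_u(\zeta_u)=1$. Therefore $Q(S,x)/\nu(x_S)=\sum_\Gamma\prod_{C\in\Gamma}w_C$, where
$$w_C=\sum_{\emptyset\ne R\subseteq C\cap U}\mathbb E\Big[\mathbf 1_{\Omega(R,C)}\prod_{u\in R}\big(e_u(Y_u)-e_u(\zeta_u)\big)\prod_{u\in(C\cap U)\setminus R}e_u(\zeta_u)\Big].$$
Here $\Omega(R,C)$ is the event that the sets $D_u$, $u\in R$, are nonempty, have a connected intersection graph, and have union $C$.

Fix $R$ and the noise. The integrand vanishes unless $R\subseteq S$. Split it according to the intervention on $(C\cap U)\setminus R$. There are at most $(2/\delta)^{|C|}$ cases, and the indicator of each is a product of single-variable functions. In each case the $Y_u$ with $u\in R$ are constants. Each resulting term is thus $\delta^{-|C\cap U|}$ times an elementary function, with any element of $R$ as $o$. Only finitely many such functions occur. We may therefore take
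$$n_C=(4/\delta^2)^{|C|}p_C,\qquad p_C=\max_R\mathbb P(\Omega(R,C)),$$
with $p_C=0$ if $C\cap U=\emptyset$.

**Bounding the weights.** On $\Omega(R,C)$, every visited block is bad or is a successor of a bad visited block. So at least $m=\lceil|C|/\Delta^2\rceil$ bad blocks are visited. Choose $m$ of them with the smallest levels. Each lies in $C\times\{0\}$ or is a successor of another chosen block.

There are at most $2^{|C|}2^{\Delta m}$ such sets: specify the blocks of level zero, and then the chosen successors of each block in turn. Among any $m$ blocks, at least $m/\Delta^2$ depend on pairwise disjoint noise. Hence
$$p_C\le\big(2^{\Delta+1}\vartheta^{1/\Delta^4}\big)^{|C|}.$$

Moreover, $p_C=0$ unless $C$ is connected, and at most $2^{\Delta j}$ connected sets of size $j$ contain a given point. So (8) holds once
$$24\,\delta^{-3}\,2^{2\Delta+1}\,\vartheta^{1/\Delta^4}\le\tfrac12 .$$
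This is true for some $L=L(d,\delta,A)$, and Lemma 11 then provides the SEM.

Finally, a connected set containing $u$ and $v$ has at least $|u-v|/(3L)$ points. Since $\sum_{C\ni u}2^{|C|}\alpha_C\le1$, the probability that $u$ and $v$ share a part is at most $2^{-|u-v|/(3L)}\le e^{-|u-v|/(5L)}$. ∎

## C PROOF FOR SECTION 3: THE ISING MODEL

Let $m_\ell$ be half the difference between the means of $\sigma_0$ in the box $[-\ell,\ell]^d$ under plus and minus boundary conditions. We use the following published facts.

- **(F1)** If $h\ne0$ or $\beta<\beta_c$, then $m_\ell\le Ce^{-c\ell}$ for some $C,c>0$. See [1, 9] for $h=0$ and [21] for $h\neq0$.
- **(F2)** If $h=0$ and $\beta>\beta_c$, every translation-invariant Gibbs measure is a mixture of the plus and minus measures $\mu^\pm$ [4, 24]. These are translation-invariant and tail-trivial, with opposite nonzero means [10].
- **(F3)** If $d=2$, $h=0$ and $\beta=\beta_c$, then $m_\ell\le C(1+\ell)^{-1/8}$. In an $N\times N$ square with free boundary, $\mathbb E\sigma_u\sigma_v\ge cN^{-1/4}$ whenever $u$ and $v$ are at distance at least $N/10$ from each other and from the boundary [7, 8].
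- **(F4)** If $h=0$ and $\beta=\beta_c$, then $\sum_v\mathbb E\sigma_0\sigma_v=\infty$ in the free infinite-volume measure [28].
- **(F5)** If $h=0$, the mean of a product of an even number of spins is nonnegative. It is at most the sum, over all pairings, of the products of the pair correlations [20].

We also use the standard Griffiths, FKG and GHS inequalities [10, 11].

*Proof of Theorem 4(a).* Condition (1) holds with $\delta=(1-\tanh(2d\beta+|h|))/2$. By Theorem 9, it suffices to verify (3) uniformly in $N$. The argument is due to Martinelli and Olivieri [18] (see also [31]), and we include it for completeness.

Let $\rho(t)$ be the supremum over $N$ of the probability in (3). It is nonincreasing in $t$. Let $X^\pm$ be started from the all-plus and all-minus configurations at time $0$. By monotonicity, $(v,t)$ forgets time $0$ exactly when these two processes agree at $(v,t)$.

Let $\Lambda$ be the ball of radius $\ell$ about $v$. Let $X^{\Lambda,\pm}$ be the stationary processes with the complement of $\Lambda$ clamped at $\pm1$, and let $X$ be the unclamped stationary process. All are driven by the same noise, so $X^{\Lambda,-}\le X\le X^{\Lambda,+}$ and $X^-\le X\le X^+$.

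If $X^+$ and $X^-$ agree on $\Lambda$ at some time, then both equal $X$ there. From that time on,
$$X^{\Lambda,-}\le X^-\le X^+\le X^{\Lambda,+}.$$
At any fixed time, the outer two processes differ at $v$ with probability at most $m_\ell$. This gives
$$\rho(t)\le m_\ell+\big(1-\delta^{(2\ell+1)^d}\big)^t,\qquad\rho(2t)\le m_\ell+(2\ell+1)^d\rho(t)^2.$$
For the first bound, agreement on $\Lambda$ occurs whenever all the $g_w$ with $w\in\Lambda$ are constant at once. For the second, disagreement on $\Lambda$ at time $t$ is independent of whether $(v,2t)$ forgets time $t$.

The first bound and (F1) give $\rho(t)\to0$. If $\rho(t)>0$, take $\ell=\lceil(2/c)\log(1/\rho(t))\rceil$ in the second. This gives $\rho(2t)\le\rho(t)^{3/2}$ for all large $t$. Thus $\rho$ decays faster than every power, which proves (3). ∎

*Proof of Theorem 4(b).* Every subsequential limit of the torus measures is a Gibbs measure that is invariant under translations and the global spin flip. By (F2), the torus measures therefore converge to $(\mu^++\mu^-)/2$.

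Take $k$ and $\epsilon$ from Theorem 6, applied to the one-site marginals $\nu_\pm$ of $\mu^\pm$ with equal weights. By tail triviality, the marginal of $\mu^\pm$ on $k$ sites is arbitrarily close to $\nu_\pm^{\otimes k}$ if the sites are chosen successively far enough apart. For such an $L$-separated set, Theorem 6 applies on all large tori. ∎

*Proof of Theorem 4(c).* We apply Theorem 7 with $\nu$ uniform and $f(x)=x$. Then $q_N=N^{-2}\sum_v\sigma_v\sigma'_v$.

*Condition (i).* Let $G(u,v)=\mathbb E\sigma_u\sigma_v$. Conditioning on the spins outside two non-adjacent balls about $u$ and $v$, and using (F3), gives $G(u,v)\le C(1+|u-v|)^{-1/4}$. The root mean square $\|G\|$ over pairs of sites is thus at most $C_1N^{-1/4}$, where we take $C_1\ge1$. Put $s_N^2=2C_1N^{-1/4}$.

For even $k$, the moment $\mathbb Eq_N^k$ is the mean square of the $k$-spin correlation over $k$ uniform sites. By (F5) and Minkowski's inequality,
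$$\mathbb Eq_N^k\le((k-1)!!)^2\|G\|^k\le k!\,\|G\|^k.$$
Hence $\mathbb E\cosh(q_N/s_N^2)\le4/3$.

*Condition (ii).* Among $\lfloor N^{1/4}\rfloor$ uniform sites, some pair lies within distance $N^{2/3}$ with probability $O(N^{1/2}N^{-2/3})=o(1)$. Let $U_N$ consist of the first $\lfloor s_N^{-2}\rfloor$ of these sites. If there is no such pair, the Markov property, FKG and (F3) give $\kappa(U_N)=O(N^{-1/12})$. So $\kappa(U_N)^2/s_N=O(N^{-1/24})$.

*Condition (iii).* The variable $\theta_N/s_N$ is a constant multiple of $M_N=N^{-15/8}\sum_v\sigma_v$. By (4), the $M_N$ are tight, and their moments and exponential moments converge along every weakly convergent subsequence. By (F3) and Griffiths' inequality, $\mathbb EM_N^2$ is bounded away from zero. Every limit law is therefore centred and has positive variance.

To exclude Gaussian limits we follow [6]. Partition the torus into $j^2$ rectangles $B$ with sides $N/j+O(1)$, where $j\ge2$. Let $M_B=N^{-15/8}\sum_{v\in B}\sigma_v$, and let $\mathbb E_B^+$ denote the measure on $B$ with plus boundary condition. For $t\ge0$,
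$$\log\mathbb Ee^{tM_N}\le\sum_B\log\mathbb E^+_Be^{tM_B}\le\sum_B\Big(t\,\mathbb E^+_BM_B+\frac{t^2}2\operatorname{Var}^+_BM_B\Big).$$
The first inequality is FKG, applied to one rectangle at a time. The second is GHS.

By (F3), $\mathbb E_B^+M_B\le Cj^{-15/8}$. By GHS and Griffiths, covariances under $\mathbb E_B^+$ are at most $G$, so $\operatorname{Var}^+_BM_B\le Cj^{-15/4}$. Every limit $M$ thus satisfies
$$\log\mathbb Ee^{tM}\le C\big(tj^{1/8}+t^2j^{-7/4}\big)\qquad\text{for all }j\ge2.$$
The left side is therefore $o(t^2)$ as $t\to\infty$, which is impossible for a Gaussian law of positive variance.

So every subsequence has a further subsequence to which Theorem 7 applies, and (c) follows. ∎

*Proof of Theorem 4(d).* Take $U=\{u,v\}$. By (2), the means of $Y_v$ under $\operatorname{do}(Y_u=1)$ and $\operatorname{do}(Y_u=-1)$ differ by $2\,\mathbb E\sigma_u\sigma_v$. In a local SEM, the two values of $Y_v$ coincide unless $u$ and $v$ share a part. A common range $\lambda$ would therefore give $\mathbb E\sigma_u\sigma_v\le e^{-|u-v|/\lambda}$ on all tori, whenever $|u-v|\ge L$. By Griffiths' inequality, the same bound would hold in the free infinite-volume measure, contradicting (F4). ∎
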